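\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{thrm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{hyp}{Dense versus Random Hypothesis}

\newcommand{\cstar}{c_\star}
\newcommand{\PoV}{\mathrm{PoV}}
\newcommand{\Lead}{\mathrm{Lead}}
\newcommand{\lead}{\mathrm{lead}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\lk}[1]{\langle #1\rangle}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Prb}{\mathbf{P}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{The Budget Needed to Win an Election\\ through Social Influence with Unknown Preferences}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Probabilistic Linear Threshold Ranking (PLTR) model, a controller with only probabilistic information on $n$ voters seeds a campaign in their social network. The model is not submodular, and previous work gives only hardness results for it. We study how many seeds an efficient controller needs to make its candidate win.

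For every fixed $\eps>0$ we give two randomized polynomial-time algorithms. The first uses $O(n^{1/5+\eps}B/\delta)$ seeds and attains the best \emph{probability of victory} of $B$ seeds, up to an additive $\delta$. It only needs samples of the hidden preferences, which may be arbitrarily correlated. The second puts the candidate ahead in expected score with $O(n^{3-2\sqrt2+\eps}B)$ seeds, whenever $B$ seeds give it an inverse-polynomial lead. Under the Dense versus Random hypothesis, neither exponent can be lowered below $3-2\sqrt2\approx0.172$, so the second is optimal.

Both algorithms come from a method that approximates the densest subgraph within $n^{1/5+\eps}$ when edges are valued by an arbitrary monotone submodular function. The method also gives an $O(n^{1/5+\eps})$-approximation for Min-Rep, improving the ratio $\tilde O(n^{1/3})$ of Charikar, Hajiaghayi, and Karloff.
\end{abstract}

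\section{Introduction}
A political message given to a few users of a social network can reach many others and change their votes. To judge how exposed an election is to this kind of manipulation, one would like to know how many users a computationally bounded controller has to recruit in order to change the winner.

Wilder and Vorobeychik~\cite{WV} formalized election control through social influence on top of the diffusion models of Kempe et al.~\cite{KKT}. They approximate the expected margin of victory within a constant factor. For the probability of victory they prove inapproximability, and they give bicriteria guarantees that relax the required margin. Later work covers scoring rules~\cite{CCDP}, messages on several candidates, and changes to the network~\cite{CFGL}. Outside elections, the number of seeds needed to reach a given audience has been studied both in expectation~\cite{GBLV} and with a prescribed probability~\cite{ZCSWZ}. The approximation algorithms in these works rest on the submodularity of influence.

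Abouei Mehrizi, Cor\`o, Cruciani, and D'Angelo~\cite{ACCD} dropped the assumption that the controller knows the preferences. In their PLTR model, a voter is swayed only if it is active \emph{and} has active neighbors. Two seeds can then be worth much more together than apart, and the authors show that maximizing the margin is at least as hard as Densest $k$-Subgraph. Their algorithms apply to a relaxed model and optimize the margin as a proxy for the chance of winning. Thus they leave open what can be guaranteed in PLTR itself, and what can be guaranteed about winning: a fraction of the optimal increase in margin may well lose the election. A similar complementarity arises in activity maximization, for which Wang et al.~\cite{WYPC} give data-dependent bounds.

The closest algorithmic work is on dense subgraphs. Bhaskara et al.~\cite{BCCFV} introduced the log-density method and approximated Densest $k$-Subgraph within $O(n^{1/4+\eps})$. Chlamt\'a\v{c}, Dinitz, and Krauthgamer~\cite{CDK} obtained $O(n^{3-2\sqrt2+\eps})$ for its minimization version, Smallest $m$-Edge Subgraph. In both problems the values of the edges add up. In an election they do not: many pairs of seeds sway the same voter, and votes beyond those needed to win are worthless. The standard problems with overlapping edge values are Min-Rep and Minimum Rainbow Subgraph, for which the best ratio we know of is $\tilde O(n^{1/3})$~\cite{CHK,TV}. The log-density method has also been applied to the maximization version of Label Cover~\cite{CMMV}.

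\paragraph{Contribution.}
In Section~\ref{sec:model} we represent PLTR exactly as a random covering of voters by \emph{pairs} of seeds. In Section~\ref{sec:hard} we show that, under the Dense versus Random hypothesis, an efficient controller cannot always win with $n^{3-2\sqrt2-\eps}$ times the optimal budget, even with two candidates.

Section~\ref{sec:apx} contains the main results (Theorem~\ref{thm:main}). We match the optimal probability of victory up to an additive $\delta$ with $O(n^{1/5+\eps}/\delta)$ times the budget, and we need no slack in the number of votes. If the winner is determined by expected scores, as in~\cite{ACCD}, and the optimum leads by an inverse polynomial, then a factor $O(n^{3-2\sqrt2+\eps})$ suffices. This matches the exponent of the lower bound. Both algorithms also work for correlated preferences, for any live-edge diffusion model that can be sampled, and for scoring rules with polynomially bounded integer scores.

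The technical core is Theorem~\ref{thm:core}, which extends the log-density method to monotone submodular edge values in the worst case. Such an instance has no given graph whose degrees could be bounded. We build one by keeping the pairs that are still valuable after a small random set of nodes has been bought. Unless that purchase already leads to a good solution, the resulting graph is sparse and retains most edges of the optimum. We then search it by the ``backbone'' and ``hair'' steps of~\cite{BCCFV,CDK}, building a new graph at every hair step. Corollary~\ref{cor:minrep} gives the consequence for Min-Rep.

\section{Influence Models and Problem Statement}\label{sec:model}

\paragraph{Background.}
Let $G=(V,E)$ be a directed graph on $n$ voters, with weights $b_{uv}\ge0$ such that $\sum_u b_{uv}\le1$ for each $v$. We use the live-edge form of the Linear Threshold Model~\cite{KKT}. Each node $v$ independently keeps at most one incoming edge, namely $(u,v)$ with probability $b_{uv}$. The set $A$ of nodes activated by a seed set $S$ consists of the nodes reachable from $S$ along kept edges, including $S$ itself.

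\paragraph{Notation.}
A \emph{link} is a set of one or two nodes. A link with two nodes $u,v$ is an \emph{edge}, written $uv$. For $X\subseteq V$, let $\lk X$ be the set of links contained in $X$. We write $X+v$ for $X\cup\{v\}$. For a function $g$ on sets of links, we write $g\lk X$ for $g(\lk X)$, and $g(e\mid Q)$ for $g(Q+e)-g(Q)$. An undirected graph $H$ is identified with its edge set; $V(H)$ is the set of its endpoints and $H(v)$ is the set of neighbors of $v$.

\paragraph{PLTR Model.}
There are at most polynomially many candidates, one of which is the target $\cstar$. Voter $v$ has a distribution $\pi_v$ over them. Let $y_v=\sum_{u\in A}b_{uv}$. In PLTR~\cite{ACCD}, inactive voters keep their distribution, and an active voter moves to
\begin{equation}\label{eq:update}
\tilde\pi_v(\cstar)=\frac{\pi_v(\cstar)+y_v}{1+y_v},\qquad
\tilde\pi_v(c)=\frac{\pi_v(c)}{1+y_v}\quad(c\ne\cstar).
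\end{equation}
Given $A$, we let the votes be independent. They are counted by plurality.

Equivalently, $v$ has a hidden vote drawn from $\pi_v$, and if $v$ is active it is \emph{converted} to $\cstar$ with probability $y_v/(1+y_v)$. The randomness of this conversion can be drawn before the seeds are chosen. Let $v$ toss a fair coin until the first tail. For each head, let it independently pick a node $u$ with probability $b_{uv}$, and nobody with the remaining probability. Let $T_v$ be the set of nodes picked. For every fixed $A$,
\[
\Prb(T_v\cap A=\emptyset)=\sum_{j\ge0}2^{-j-1}(1-y_v)^j=\frac1{1+y_v}.
\]
Hence we obtain exactly~\eqref{eq:update} by converting $v$ when $v\in A$ and $T_v\cap A\neq\emptyset$.

A \emph{scenario} $\omega$ consists of the live-edge graph, the sets $T_v$, and the hidden votes. Let $K_\omega(S)$ be the set of voters that $S$ converts in $\omega$. A conversion needs one seed that reaches $v$ and one, possibly the same, that reaches $T_v$. Therefore
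\begin{equation}\label{eq:links}
K_\omega(S)=\bigcup_{e\in\lk S}K_\omega(e).
\end{equation}
Let $\gamma_{\omega,v}$ be the number of points that $\cstar$ gains when $v$ is converted; under plurality it is $0$ or $1$. We have:
\begin{equation}\label{eq:gain}
\text{when $v$ is converted, each opponent loses between $0$ and $\gamma_{\omega,v}$ points.}
\end{equation}

\paragraph{Extensions.}
Our algorithms use only \eqref{eq:links}, \eqref{eq:gain}, polynomially bounded integer scores, and a polynomial-time sampler of scenarios. So the hidden preferences may have any joint distribution that can be sampled. The same holds for the live-edge graph, which covers the Independent Cascade Model. The preferences may also be rankings, counted by a scoring rule with polynomially bounded integer scores $s_1\ge s_2\ge\cdots\ge0$, where a converted voter moves $\cstar$ to the top. In that case, if $\cstar$ was in position $j$, it gains $s_1-s_j$, and the opponent in position $i<j$ loses $s_i-s_{i+1}\le s_1-s_j$, so \eqref{eq:gain} holds. The lower bound uses none of these extensions.

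\paragraph{Problem Statement.}
Let $\lead_\omega(S)$ be the score of $\cstar$ minus the largest score of an opponent in scenario $\omega$. Let $F(c,S)$ be the expected score of $c$. The \emph{probability of victory} and the \emph{lead in expected score} are
\[
\PoV(S)=\Prb\bigl(\lead_\omega(S)\ge1\bigr),\qquad
\Lead(S)=F(\cstar,S)-\max_{c\ne\cstar}F(c,S).
\]
The margin of victory of~\cite{ACCD} is $\Lead(S)-\Lead(\emptyset)$. Given a budget $B\ge1$, we look for a set, as small as possible, that nearly matches the best $\PoV$ of $B$ seeds, or that has positive $\Lead$ whenever $B$ seeds achieve a non-negligible one.

\section{Hardness Results}\label{sec:hard}

We use the following assumption, which goes back to~\cite{BCCFV}. It is \cite[Hypothesis~2.3]{CDK}, taken against randomized algorithms. We need it only for $\alpha=\sqrt2-1$ and $k=\lceil N^\alpha\rceil$.

\begin{hyp}
For every constant $\beta<\alpha$ sufficiently close to $\alpha$, no randomized polynomial-time algorithm distinguishes, with high probability, the random graph $G(N,N^{\alpha-1})$ from an arbitrary $N$-node graph that has a $k$-node subgraph of average degree at least $k^\beta$.
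\end{hyp}

As in~\cite[Theorem~1]{ACCD}, the reduction puts a small weight on every edge. Here the weight must be large enough to decide the election, so we have to control the diffusion that it causes.

\begin{thrm}\label{thm:hard}
Assume the Dense versus Random hypothesis and fix $\eps>0$. Consider two-candidate PLTR instances in which some $B$ seeds have $\PoV\ge0.99$ and $\Lead\ge1$. No randomized polynomial-time algorithm finds, with probability $2/3$ on every such instance, a set of at most $n^{3-2\sqrt2-\eps}B$ seeds that has $\PoV\ge0.01$ or $\Lead>0$.
\end{thrm}

\begin{proof}
Note that $\alpha^2=3-2\sqrt2$ and $\alpha^2+2\alpha=1$. Choose a positive $\beta\in(\alpha-\eps,\alpha)$ to which the hypothesis applies. Let
\[
p=N^{\alpha-1},\qquad M=k^{1+\beta},\qquad b=\frac{2\ln N}{M}.
\]
For large $N$ we have $pM\le1$ and $2kb\le1/2$.

We are given a graph $H$ on $N$ nodes. If it has a degree above $2k$, we answer ``dense''; this happens with probability $o(1)$ in the random case. Otherwise we replace each edge by two opposite directed edges of weight $b$. The $N$ nodes initially vote for the opponent. We add $N-1$ isolated voters who vote for $\cstar$, and we set $B=k$. Seeds among the isolated voters have no effect, and we ignore them. If $R$ is the number of conversions, the lead is $2R-1$. So a set with $\PoV\ge0.01$ or $\Lead>0$ has $\Ex[R]\ge0.01$.

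In the dense case, seed the dense subgraph. Given $A$, the conversions are independent, and a seed $v$ is converted with probability at least $y_v/2$. These probabilities sum to at least $bM/2=\ln N$. Hence $\PoV\ge1-1/N$ and $\Lead\ge2\ln N-1$.

In the random case, let $e(Y)$ be the number of edges of $H$ inside $Y$. A binomial variable is at least $t$ with probability at most $2^{-t}$ if $t$ is at least six times its mean~\cite[Theorem~4.4]{MU}. By a union bound, with high probability
\begin{equation}\label{eq:gnp}
e(Y)\le3p|Y|^2+3|Y|\log_2N\qquad\text{for all }Y.
\end{equation}
Fix such an $H$ and any seed set $S$ with $|S|\le M/\ln^3N$. The sum of $b^{\text{length}}$ over all paths that start at a given node is at most $\sum_i(2kb)^i\le2$. Thus $\Ex|A|\le2|S|$.

Next, trace two active nodes back along live edges to the first seed. The two paths either are disjoint, or consist of a common path from a seed followed by two separate branches. A given configuration of this kind with $j$ edges is live with probability $b^j$. Thus $\Ex|A|^2\le(2|S|)^2+8|S|$. By~\eqref{eq:gnp} and $p|S|\le1$,
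\[
\Ex[R]\le\Ex\Bigl[\sum_{v\in A}y_v\Bigr]=2b\,\Ex[e(A)]=O(b|S|\log N)=o(1).
\]

Finally, $n=2N-1$ and $\alpha\beta>\alpha^2-\eps$, so $n^{\alpha^2-\eps}k\le M/\ln^3N$ for large $N$. We run the supposed algorithm $N$ times, within its time bound, and estimate $\Ex[R]$ by sampling for each output of the allowed size. We answer ``dense'' if some estimate exceeds $0.005$. This distinguishes the two cases with high probability.
\end{proof}

\section{Approximation Results}\label{sec:apx}

We first reduce both election problems to a density problem, and then approximate the latter. Throughout, $g$ is a monotone submodular function on sets of links, with $g(\emptyset)=0$, given by a value oracle. The \emph{density} of a nonempty $X\subseteq V$ is $g\lk X/|X|$, and $\rho^*$ is the maximum density.

One special case will matter. Suppose there are polynomially many \emph{items} $i$, each with a weight $q_i\ge0$ and two given sets $P_i,P_i'\subseteq V$. A set of nodes, and in particular a link, \emph{covers} $i$ if it meets both $P_i$ and $P_i'$. Let $\cov(Q)$ be the total weight of the items covered by some link of $Q$. We call $g=\min\{D,\cov\}$ a \emph{capped pair coverage} function with cap $D$.

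The next proof follows the greedy covering scheme of Wolsey~\cite{Wol}. Each scenario is normalized by its residual demand, as in Azar and Gamzu~\cite{AG}.

\begin{thrm}\label{thm:red}
The following reductions run in randomized polynomial time and succeed with probability at least $1-2^{-n}$.
\begin{enumerate}
\item[(i)] An $f$-approximation of the maximum density, for all monotone submodular $g$, gives a set $S$ of $O(fB\delta^{-1}\log n)$ seeds with $\PoV(S)\ge\max_{|S^*|\le B}\PoV(S^*)-\delta$.
\item[(ii)] Let $\eta\in(0,1]$ be at least an inverse polynomial in $n$, and suppose that $\Lead(S^*)\ge\eta$ for some $S^*$ with $|S^*|\le B$. An $f$-approximation of the maximum density, for capped pair coverage functions, gives a set $S$ of $O(fB\log n)$ seeds with $\Lead(S)>0$.
\end{enumerate}
\end{thrm}

\begin{proof}
We sample $N$ scenarios and build $S$ in rounds, starting from $\emptyset$. For the current $S$ and a set $Q$ of links, let $\gamma_\omega(Q)$ be the sum of $\gamma_{\omega,v}$ over the voters $v\in\bigcup_{e\in Q}K_\omega(e)\setminus K_\omega(S)$. This is a weighted coverage function of $Q$. By~\eqref{eq:links} and~\eqref{eq:gain}, converting $K_\omega(S)\cup K_\omega(X)$ instead of $K_\omega(S)$ raises the lead by an amount between $\gamma_\omega\lk X$ and $2\gamma_\omega\lk X$. Further conversions never lower the lead. So for every $X$,
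\begin{equation}\label{eq:lead}
\lead_\omega(S\cup X)\ge\lead_\omega(S)+\gamma_\omega\lk X,\qquad
\lead_\omega(X)\le\lead_\omega(S)+2\gamma_\omega\lk X .
\end{equation}

(i) If $\delta<1/n$, return $V$. Otherwise take $N=O(n/\delta^2)$. By Hoeffding's inequality and a union bound, with probability $1-2^{-n}$ each of the $2^n$ seed sets wins a fraction of the sampled scenarios that is within $\delta/4$ of its $\PoV$. In each round, define the integer deficits $D_\omega=\max\{0,1-\lead_\omega(S)\}$ and the monotone submodular function
\[
g(Q)=\frac1N\sum_{\omega:\,D_\omega>0}\min\Bigl\{1,\frac{\gamma_\omega(Q)}{D_\omega}\Bigr\}.
\]
Compute a set $X$ of density at least $\rho^*/f$. If its density is below $\delta/(4fB)$, stop. Otherwise add $X$ to $S$. In that case $g\lk X>0$, so $S$ grows.

When we stop, $g\lk{S^*}\le\delta/4$ for every $S^*$ of size at most $B$. By~\eqref{eq:lead}, each scenario won by $S^*$ and not by $S$ contributes at least $1/(2N)$ to $g\lk{S^*}$. Such scenarios therefore form at most a $\delta/2$ fraction of the sample, and $\PoV(S)\ge\PoV(S^*)-\delta$.

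To bound $|S|$, consider the potential $\frac1N\sum_\omega\sum_{j=1}^{D_\omega}1/j$, which is initially $O(\log n)$. By~\eqref{eq:lead}, adding $X$ lowers $D_\omega$ by at least $\min\{D_\omega,\gamma_\omega\lk X\}$. So it lowers the potential by at least $g\lk X\ge\delta|X|/(4fB)$. The bound on $|S|$ follows.

(ii) Let $\Lambda(S)$ be the lead computed from the average scores in the sample. For a polynomial $N$, with probability $1-2^{-n}$ we have $|\Lambda(S)-\Lead(S)|\le\eta/8$ for all $S$. The argument for~\eqref{eq:lead} also applies to average scores, with $\Lambda$ in place of $\lead_\omega$ and $\cov=\frac1N\sum_\omega\gamma_\omega$ in place of $\gamma_\omega$. The function $\cov$ has the required form. Its items are the pairs $(\omega,v)$ with $v\notin K_\omega(S)$, the weight is $\gamma_{\omega,v}/N$, and the two sets consist of the nodes that reach $v$ and of those that reach $T_v$.

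In each round let $D=7\eta/8-\Lambda(S)$. If $D\le\eta/2$, stop; then $\Lead(S)\ge\eta/4$. Otherwise let $g=\min\{D,\cov\}$. Since $\Lambda(S^*)\ge7\eta/8$, we have $g\lk{S^*}\ge D/2$. So we find a nonempty $X$ with $|X|\le2fB\cdot g\lk X/D$. Adding it to $S$ lowers $D$ by at least $g\lk X$. The value $D$ starts polynomially bounded and exceeds $\eta/2$ before every addition. Hence the ratios $g\lk X/D$ sum to $O(\log n)$ over all additions but the last, and the last ratio is at most $1$.
\end{proof}

It remains to approximate the density.

\begin{thrm}\label{thm:core}
Fix $\eps>0$. For every monotone submodular $g$, a set of density at least $\rho^*/n^{1/5+\eps}$ can be found in expected polynomial time. If $g$ is a capped pair coverage function, a set of density at least $\rho^*/n^{3-2\sqrt2+\eps}$ can be found in expected polynomial time.
\end{thrm}

The proof takes the next three paragraphs.

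\paragraph{Pair Coverage without a Cap.}
The following lemma is needed only for the second part of Theorem~\ref{thm:core}.

\begin{lemma}\label{lem:lp}
The maximum of $\cov\lk X/|X|$ can be approximated in polynomial time within a factor $\chi=O(\log^2n)$.
\end{lemma}

\begin{proof}
Discard the items for which $P_i$ or $P_i'$ is empty, and let $N\ge1$ items remain (otherwise there is nothing to do). Solve the linear program
\[
\max\sum_iq_it_i\quad\text{subject to}\quad
0\le t_i\le\sum_{v\in P_i}z_v,\quad t_i\le\sum_{v\in P_i'}z_v,\quad\sum_vz_v=1,\quad z\ge0 .
\]
Its value $\sigma$ is at least the maximum ratio, as we see by taking $z$ uniform on the best $X$. Two nodes suffice to cover any item, so $q_i\le2\sigma$. Thus the items with $t_i<1/(4N)$ contribute at most $\sigma/2$. The others fall into $O(\log n)$ classes of the form $t\le t_i<2t$, and some class has total weight $\Omega(\sigma/(t\log n))$. The vector $z/t$ is a fractional hitting set of size $1/t$ for the at most $2N$ sets $P_i,P_i'$ of this class. The greedy algorithm finds an integral one of size at most $(1+\ln 2N)/t$~\cite{Lov}, and this set covers the whole class.
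\end{proof}

For a general $g$ we put $\chi=1$.

\paragraph{Pruning the Edges.}
Fix numbers $\rho\ge w>0$. Let $\tau=\rho/w\ge1$ and $\ell=\lfloor\log_2n\rfloor+1$. Call a nonempty set \emph{dense} if its density is at least $\rho$. In this paragraph we assume that no set of one or two nodes is dense. Call a graph $H$ \emph{independent} if $g(H')\ge w|H'|$ for all $H'\subseteq H$.

For $Z\subseteq V$, define the graph
\[
\Gamma_Z=\bigl\{uv:\ u\neq v,\ \ g\bigl(uv\mid\lk{Z+u}\cup\lk{Z+v}\bigr)\ge w/2\bigr\}.
\]
Its edges are the pairs that remain valuable after we account for everything that either endpoint achieves together with $Z$. No edge of $\Gamma_Z$ touches $Z$. By submodularity, $\Gamma_Z$ can only shrink as $Z$ grows.

The next lemma is a version for pairs of the sample-and-prune idea of Kumar et al.~\cite{KMVV}. We prove it by a leave-one-out count, as in the sampling lemma of G\"artner and Welzl~\cite{GW}.

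\begin{lemma}\label{lem:sample}
Let $U,W\subseteq V$ be nonempty and let $1\le r\le n^2$ be an integer. In expected polynomial time we can find either a dense set, or a set $Z$ with $|Z|\le2r$ such that at most a $10\tau/r$ fraction of the pairs $(u,v)\in U\times W$ satisfy $uv\in\Gamma_Z$.
\end{lemma}

\begin{proof}
Draw $u_1,\dots,u_r$ from $U$ and $v_1,\dots,v_r$ from $W$, uniformly and independently. Let $Y$ be the set of all nodes drawn. Let $Z_{ij}$ be the set of nodes obtained in the $2r-2$ draws other than those of $u_i$ and $v_j$. Call $(i,j)$ \emph{essential} if $u_iv_j\in\Gamma_{Z_{ij}}$.

If $(i,j)$ is essential, then $u_i$ and $v_j$ are distinct and each was drawn only once. So different essential index pairs give different edges. Moreover, $\lk{Z_{ij}+u_i}\cup\lk{Z_{ij}+v_j}=\lk Y\setminus\{u_iv_j\}$. By submodularity,
\[
\sum_{e\in\lk Y}g\bigl(e\mid\lk Y\setminus\{e\}\bigr)\le g\lk Y .
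\]
If $Y$ is not dense, the right side is below $2\rho r$, so at most $4\tau r$ of the $r^2$ index pairs are essential. By symmetry,
\[
\Prb\bigl((1,1)\text{ is essential}\bigr)\le\Prb(Y\text{ is dense})+4\tau/r .
\]
Since $(u_1,v_1)$ is independent of $Z_{11}$, the left side is the expected fraction of pairs of $U\times W$ that are edges of $\Gamma_{Z_{11}}$. So either $Y$ is dense with probability at least $\tau/r\ge n^{-2}$, or this expected fraction is at most $5\tau/r$. In the second case $Z_{11}$ is a valid output with probability at least $1/2$. Both outcomes can be checked, and we repeat until one occurs.
\end{proof}

\begin{lemma}\label{lem:prune}
Let $U\subseteq V$ be nonempty and let $1\le r\le n^2$ be an integer. There is a procedure $\textsc{Prune}(U,r)$ that, in expected polynomial time, returns either a dense set or a graph $\Gamma$ with the following properties.
\begin{enumerate}
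\item[(a)] Every $v\in V$ satisfies $|\Gamma(v)\cap U|\le20\tau|U|/r$.
\item[(b)] Every independent graph $H$ satisfies $|H\setminus\Gamma|\le8\tau r\ell+4\tau|V(H)|$.
\item[(c)] If $g$ is a capped pair coverage function with cap $D\ge10\rho r\ell$, then every independent graph $H$ satisfies $|H\setminus\Gamma|\le6\chi\tau|V(H)|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Whenever one of the steps below produces a dense set, we return it.

Let $W_0=V$. While $W_i\neq\emptyset$, apply Lemma~\ref{lem:sample} to $U$ and $W_i$ to get $Z_i$. Let $W_{i+1}$ consist of the nodes of $W_i$ with more than $20\tau|U|/r$ neighbors in $U$ in the graph $\Gamma_{Z_i}$. Then $|W_{i+1}|\le|W_i|/2$, so there are at most $\ell$ rounds.

Start from $Z=\bigcup_iZ_i$, which has at most $2r\ell$ nodes. As long as some node raises $g\lk Z$ by at least $2\rho$, add it to $Z$. Suppose that $j$ nodes are added and the final $Z$ is not dense. Then $2\rho j\le g\lk Z\le\rho(2r\ell+j)$, so $j\le2r\ell$. Thus
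\begin{equation}\label{eq:closed}
g\lk Z\le4\rho r\ell\qquad\text{and}\qquad g\lk{Z+v}-g\lk Z<2\rho\quad\text{for all }v .
\end{equation}
If $g$ is a capped pair coverage function, we also run Lemma~\ref{lem:lp} on the items covered by $Z$ and test whether its output is dense. If no dense set was found, we return $\Gamma=\Gamma_Z$.

(a) Every node lies in some $W_i\setminus W_{i+1}$, and $\Gamma\subseteq\Gamma_{Z_i}$.

(b) Let $H'=H\setminus\Gamma$ and $Q=\bigcup_{v\in V(H)}\lk{Z+v}$. By submodularity and~\eqref{eq:closed}, $g(Q)\le4\rho r\ell+2\rho|V(H)|$. Every $e\in H'$ has $g(e\mid Q)<w/2$. Hence
\[
w|H'|\le g(H')\le g(Q)+\sum_{e\in H'}g(e\mid Q)\le g(Q)+\frac w2|H'| .
\]
So $|H'|\le2g(Q)/w$, which is the claim.

(c) For any $u\neq v$, the value of $g$ on $\lk{Z+u}\cup\lk{Z+v}\cup\{uv\}$ is less than $4\rho r\ell+6\rho\le D$, by~\eqref{eq:closed} and because $\{u,v\}$ is not dense. So $g$ equals $\cov$ on this set and on its subsets. In particular, the items covered by $Z$ have total weight less than $D$. A set that covers a weight of at least $\rho$ per node among these items is therefore dense. The output of Lemma~\ref{lem:lp} was not dense, so every $X$ covers a weight of at most $\chi\rho|X|$ among them.

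Now split the items covered by the edges of $H'=H\setminus\Gamma$ into three groups. Those covered by $Z$ weigh at most $\chi\rho|V(H)|$, as they are also covered by $V(H)$. Those not covered by $Z$, but covered by $Z+v$ for some $v\in V(H)$, weigh at most $2\rho|V(H)|$ by~\eqref{eq:closed}. Among the remaining items, each edge of $H'$ covers a weight below $w/2$, by the definition of $\Gamma_Z$. Hence
\[
w|H'|\le\cov(H')\le(\chi+2)\rho|V(H)|+\frac w2|H'| ,
\]
and $|H'|\le(2\chi+4)\tau|V(H)|\le6\chi\tau|V(H)|$.
\end{proof}

\paragraph{Finding a Dense Set.}
Let $\nu=1$ for a general $g$, and $\nu=2$ for a capped pair coverage function. Put
\[
\theta=\frac1{3+2\sqrt\nu},\qquad f=n^{\theta+\eps}.
\]
Thus $\theta=1/5$ in the first case and $\theta=3-2\sqrt2$ in the second. Let $M$ be the largest value of $g$ on a single link. If $M=0$, every set is optimal. Otherwise $M/2\le\rho^*\le nM$, and we run Algorithm~\ref{alg}.

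\begin{algorithm}[ht]
\caption{\textsc{DenseSearch}}\label{alg}
\begin{algorithmic}[1]
\Require{Function $g$; constant $\eps>0$}
\For{all $\rho=2^iM\in[M/(2f),2nM/f]$ with $i\in\mathbb Z$, $\tau\in\{1,2,4,\dots,2^\ell\}$, and $r_0\in\{1,\dots,n^2\}$}
\State $w=\rho/\tau$ \Comment{when a dense set is found, record it and go to the next triple}
\State Test all sets of one or two nodes
\State $\Gamma^0=\textsc{Prune}(V,r_0)$; \ $\mathcal U_0=\{\{v\}:v\in V\}$
\For{$j=1,\dots,\lceil6/\eps\rceil$}
\State $\mathcal U_j=\emptyset$
\For{all nonempty $U\in\mathcal U_{j-1}$}
\For{$t=1,\dots,n$} add $\{v:|\Gamma^0(v)\cap U|\ge t\}$ to $\mathcal U_j$ \Comment{backbone}
\EndFor
\For{$r=1,\dots,n^2$}
\State $\Gamma=\textsc{Prune}(U,r)$; add $\Gamma(v)\cap U$ to $\mathcal U_j$ for all $v\in V$ \Comment{hair}
\EndFor
\EndFor
\EndFor
\EndFor
\State \Return the recorded set of largest density
\end{algorithmic}
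\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
The algorithm makes $n^{O(1/\eps)}$ calls to \textsc{Prune}. We may assume that $\eps<1/2$ and that $n$ is larger than a suitable constant, since smaller instances can be solved by enumeration. Consider the value of $\rho$ with $\rho^*/f\le\rho<2\rho^*/f$. We suppose that no dense set is recorded for this $\rho$, and derive a contradiction.

\medskip\noindent\emph{An independent graph in the optimum.}
Let $X^*$ be optimal and $k=|X^*|$, so that $g\lk{X^*}>kf\rho/2$. Order the links of $\lk{X^*}$, and let $z_e$ be the marginal value of $e$ with respect to the earlier links. Then $\sum_ez_e=g\lk{X^*}$. By submodularity, $g(Q)\ge\sum_{e\in Q}z_e$ for all $Q\subseteq\lk{X^*}$.

No set of one or two nodes is dense. So $z_e<2\rho$ for all $e$, and the one-node links contribute less than $k\rho$ to the sum. The edges with $z_e<\rho/n$ contribute at most $k\rho$. The other edges contribute at least $kf\rho/4$, and they fall into at most $2\ell$ classes $\{e:\rho/\tau\le z_e<2\rho/\tau\}$ with $\tau\in\{1,2,4,\dots,2^\ell\}$. Fix the $\tau$ whose class $H$ contributes the most. Then $H$ is independent for $w=\rho/\tau$, and
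\begin{equation}\label{eq:d}
d:=\frac{|H|}{2k}\ge\frac{\tau f}{32\ell}.
\end{equation}

\medskip\noindent\emph{The global graph.}
Let $L=100\chi\ell$. By~\eqref{eq:d}, $d\ge\tau L\ell$. Fix $r_0=\lfloor|H|/(\tau L)\rfloor$. It lies in $\{1,\dots,n^2\}$ and is at least $kd/(\tau L)$. Put
\begin{equation}\label{eq:p}
p=\frac{20\tau}{r_0}\le\frac{20\tau^2L}{kd}.
\end{equation}
By Lemma~\ref{lem:prune}(a), $\Gamma^0$ has maximum degree at most $pn$. By Lemma~\ref{lem:prune}(b),
\[
|H\setminus\Gamma^0|\le\frac{8\ell|H|}L+\frac{2\tau|H|}{d}\le\frac{|H|}2 .
\]
So $H\cap\Gamma^0$ has at least $kd$ edges on at most $k$ nodes. Repeatedly deleting nodes of degree less than $d$ leaves a nonempty graph $H_0\subseteq H\cap\Gamma^0$ of minimum degree at least $d$. Write $k=n^\kappa$. Since $k\ge d$, \eqref{eq:d} gives $\kappa\ge\theta$.

\medskip\noindent\emph{One step of the search.}
A \emph{state at level $j$} is a pair $(I,U)$ with $U\in\mathcal U_j$ and $\emptyset\ne I\subseteq U\cap V(H_0)$. Its \emph{size} is $s=|I|$ and its \emph{excess} is $x=|U|/|I|\ge1$. We claim that every state at a level $j<\lceil6/\eps\rceil$ yields a state $(I',U')$ at level $j+1$ whose size and excess satisfy one of the following:
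\begin{align}
s'&\ge s\,n^{\theta} &&\text{and}& x'&\le x\,n^{1-\kappa-2\theta-\eps/2};\label{eq:back}\\
s'&\ge s\,n^{\theta-\kappa} &&\text{and}& x'&\le x\,n^{-\nu\theta-\eps/2}.\label{eq:hair}
\end{align}
In deriving these bounds we use that $d\ge d/\tau\ge n^{\theta+\eps}/(32\ell)$, and that the polylogarithmic factors that occur are at most $n^{\eps/2}$.

Call $(u,v)$ an \emph{arc} if $u\in I$ and $uv\in H_0$. There are at least $sd$ arcs. Group their heads $v$ by the number of arcs they receive, in powers of two. We obtain an integer $t\le n$ and a set $J\subseteq V(H_0)$ such that each node of $J$ receives at least $t$ and fewer than $2t$ arcs, and the number $\mu$ of arcs entering $J$ satisfies
\[
\mu\ge sd/\ell,\qquad t|J|\le\mu<2t|J| .
\]

\emph{Case 1: $t\le\tau L$.} Take $I'=J$ and $U'=\{v:|\Gamma^0(v)\cap U|\ge t\}$. Then $I'\subseteq U'$, because $H_0\subseteq\Gamma^0$. We have $|J|\ge sd/(2t\ell)$ and $|U'|\le|U|pn/t$. With~\eqref{eq:p}, this gives
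\[
\frac{s'}s\ge\frac d{2\tau L\ell},\qquad
\frac{x'}x\le\frac{2\ell pn}d\le40L\ell\,\frac nk\Bigl(\frac\tau d\Bigr)^2 .
\]
So~\eqref{eq:back} holds.

\emph{Case 2: $t>\tau L$.} Let $H_1\subseteq H_0$ consist of the edges underlying the $\mu$ arcs that enter $J$. It is independent, and
\[
|V(H_1)|\le s+|J|\le\frac{\mu\ell}d+\frac\mu t\le\frac{2\mu}{\tau L}.
\]
We look at the graph $\Gamma$ returned by $\textsc{Prune}(U,r)$ for the following $r$.
\begin{itemize}
\item If $\nu=1$, take $r=\lfloor\mu/(\tau L)\rfloor$. Since $\tau L<\mu\le n^2$, we have $1\le r\le n^2$ and $r\ge\mu/(2\tau L)$. By Lemma~\ref{lem:prune}(b), $|H_1\setminus\Gamma|\le(8\ell+8)\mu/L\le\mu/4$.
\item If $\nu=2$, take $r=r_0$. The cap satisfies $D\ge g(H)\ge w|H|\ge\rho Lr_0\ge10\rho r_0\ell$. By Lemma~\ref{lem:prune}(c), $|H_1\setminus\Gamma|\le12\chi\mu/L\le\mu/4$.
\end{itemize}
An edge underlies at most two arcs, so at least $\mu/2$ of the arcs entering $J$ lie on edges of $\Gamma$. Some $v\in J$ receives at least $\mu/(2|J|)$ of these. Let $I'$ be the set of their tails, and let $U'=\Gamma(v)\cap U\supseteq I'$. From $|J|\le\mu/t$ and $|J|\le k$ we get, respectively,
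\[
s'\ge\frac{\tau L}2\qquad\text{and}\qquad s'\ge\frac{sd}{2k\ell}.
\]
The second bound gives the first half of~\eqref{eq:hair}. For the other half we use Lemma~\ref{lem:prune}(a). If $\nu=1$, then $|U'|\le40\tau^2L\ell\,|U|/(sd)$, and the first bound on $s'$ gives
\[
\frac{x'}x\le80\ell\,\frac\tau d .
\]
If $\nu=2$, then $|U'|\le p|U|$, and the second bound on $s'$ gives
\[
\frac{x'}x\le\frac{2k\ell p}d\le40L\ell\Bigl(\frac\tau d\Bigr)^2 .
\]
So~\eqref{eq:hair} holds, and the claim is proved.

\medskip\noindent\emph{The contradiction.}
Let $\lambda=\max\{0,(1-\kappa-2\theta)/\theta\}$. By the choice of $\theta$ we have $1-3\theta=2\sqrt\nu\,\theta$. Since $\kappa\ge\theta$, it follows that $\lambda\le2\sqrt\nu<3$. The numbers $1-\kappa-2\theta$ and $\kappa-\theta$ sum to $1-3\theta$, so
\[
\lambda(\kappa-\theta)\le\frac{(1-3\theta)^2}{4\theta}=\nu\theta .
\]
Consider the potential $x/s^\lambda$ of a state. A step of type~\eqref{eq:back} multiplies it by at most $n^{1-\kappa-2\theta-\lambda\theta-\eps/2}\le n^{-\eps/2}$. A step of type~\eqref{eq:hair} multiplies it by at most $n^{\lambda(\kappa-\theta)-\nu\theta-\eps/2}\le n^{-\eps/2}$.

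For any $v\in V(H_0)$, the pair $(\{v\},\{v\})$ is a state at level $0$ with potential $1$. After $\lceil6/\eps\rceil$ steps we reach a state of potential at most $n^{-3}$. But every state has $x\ge1$ and $s\le n$, so its potential is at least $n^{-\lambda}>n^{-3}$. This contradiction shows that the algorithm records a set of density at least $\rho\ge\rho^*/f$.
\end{proof}

\paragraph{Election Control in PLTR.}
We can now state the main result.

\begin{thrm}\label{thm:main}
Fix $\eps>0$. In PLTR, and in the extensions of Section~\ref{sec:model}, each of the following sets can be found in expected polynomial time, with probability at least $1-2^{-n}$.
\begin{enumerate}
\item[(i)] For every $B\geq 1$ and $\delta\in(0,1)$, a set $S$ of $O(n^{1/5+\eps}B/\delta)$ seeds with
\[
\PoV(S)\ge\max_{|S^*|\le B}\PoV(S^*)-\delta .
\]
\item[(ii)] If some $B$ seeds have $\Lead\ge n^{-a}$, for a fixed constant $a\ge0$, a set $S$ of $O(n^{3-2\sqrt2+\eps}B)$ seeds with $\Lead(S)>0$.
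\end{enumerate}
Under the Dense versus Random hypothesis, the constant $3-2\sqrt2$ in (ii) cannot be lowered.
\end{thrm}

\begin{proof}
Apply Theorem~\ref{thm:core} with $\eps/2$ inside Theorem~\ref{thm:red}, and absorb the factor $\log n$ into $n^{\eps/2}$. The last statement follows from Theorem~\ref{thm:hard}.
\end{proof}

\paragraph{Min-Rep.}
In Minimum Rainbow Subgraph we are given a graph on $n$ nodes with colored edges, and we seek a smallest set of nodes that induces an edge of every color. Min-Rep is the special case in which the graph is bipartite, each side is partitioned into groups, and the color of an edge is the pair of groups it joins.

\begin{corollary}\label{cor:minrep}
For every fixed $\eps>0$, Min-Rep and Minimum Rainbow Subgraph can be approximated within $O(n^{1/5+\eps})$ in expected polynomial time.
\end{corollary}

\begin{proof}
Let $k$ be the optimum and $f=n^{1/5+\eps/2}$. While $D>0$ colors are missing, let $g(Q)$ be the number of missing colors that appear on edges of $Q$. Then $\rho^*\ge D/k$, so Theorem~\ref{thm:core} finds a nonempty $X$ with $|X|\le fk\cdot g\lk X/D$. We add it to the solution, which lowers $D$ by at least $g\lk X$. The ratios $g\lk X/D$ sum to at most $\sum_{j\le n^2}1/j=O(\log n)$.
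\end{proof}

\section{Conclusions and Future Work}
A controller in PLTR can compete with the optimal campaign on the outcome of the election, at the price of a small power of $n$ in the budget. For victory in expected score we determined this power, conditionally on the Dense versus Random hypothesis.

For the probability of victory with a small constant $\delta$, we did not close the gap between the exponents $3-2\sqrt2\approx0.172$ and $1/5$. The gap comes from one place in the proof, the term $8\tau r\ell$ in Lemma~\ref{lem:prune}(b), which we can remove only for capped pair coverage. Independence of the voters, which our algorithms never use, might help to remove it in PLTR. It is also open whether the dependence on $1/\delta$ can be improved, and whether similar guarantees hold for destructive control. Finally, our running time is $n^{O(1/\eps)}$, and a practical algorithm would have to avoid the enumeration in Algorithm~\ref{alg}.

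\end{document}
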